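# The Full Spectrum Is Necessary: Resonance and the Expressivity of Lifted Spectral GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-spectrum graph neural networks (FSpecGNNs) pass the 1-WL barrier by making two changes at once: signals are lifted to $k$-tuples of nodes, and filters become functions of $k$ eigenvalues. We show that the second change is needed, even with unlimited depth and width. On a suitable grid of $N^k$ frequency tuples, every filter family as expressive as FSpecGNN must separate at least $(N-1)^k/k!$ classes of tuples, and at least $(N-1)^k$ if it is closed under permuting its variables. This excludes symmetric filters and near-diagonal filters at every order. For a univariate filter of a weighted Kronecker sum $\sum_i w_iL_i$ we obtain an exact criterion: it matches FSpecGNN if and only if the weights are linearly independent over $\mathbb Q$. For positive weights the loss is always less than one order, and the same criterion decides whether the model has a homomorphism expressivity. In particular, ordinary message passing on a Cartesian power of a graph has none, although it is a stable color refinement with multiset aggregation.

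## 1 Introduction

Spectral GNNs filter node signals with a function of the Laplacian, and they distinguish no more graphs than the 1-dimensional Weisfeiler–Leman test (1-WL) does (Wang & Zhang, 2022). Wang, Bo, Li and Xia (2026) overcome this limit with FSpecGNN. Their model lifts signals to node pairs and replaces the response $g(\lambda)$ by a response $g(\lambda_1,\lambda_2)$. They relate it to Local 2-GNN and propose an extension to every order $k$.

One could also lift the signal and keep the filter univariate. The response $h(\lambda_1+\lambda_2)$ gives a classical spectral GNN on the Cartesian product $G\square G$. Wang et al. call this convolution degraded, but they do not determine whether a network built from it loses expressivity. Counting linear layers does not settle the matter. Nonlinearities mix frequencies, and the input features often reveal which coordinate of a tuple has moved. In fact, at order three and above nothing is lost on bipartite graphs (Proposition 3.6). We therefore ask: *once the signal has been lifted, how much of the joint spectrum must the filters resolve?*

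**Our contributions.** The full spectrum is **necessary**. Theorem 3.2 applies to an arbitrary family of filters. If the family merges too many frequency tuples, there are two graphs that FSpecGNN distinguishes and that no network using the family can distinguish. The proof hides a prescribed distribution of frequency tuples in a graph, where it can be read only by filtering a signal that depends on all $k$ coordinates.

Univariate filters obey an **arithmetic dichotomy**. By Theorem 3.4, filters of $\sum_iw_iL_i$ lose nothing exactly when the weights satisfy no integer relation. Thus $L\otimes I+\sqrt2\,I\otimes L$ suffices at order two, whereas no rational ratio does. Theorem 3.5 bounds the loss. For every $k\ge2$,

$$\text{FSpecGNN of order }k-1\ \prec\ \text{spectral GNN on }G^{\square k}\ \prec\ \text{FSpecGNN of order }k,$$

where $\prec$ means strictly less expressive.

We then apply the construction to **homomorphism expressivity**, the framework of Zhang et al. (2024) in which FSpecGNN was evaluated. Those authors conjecture that it exists for every GNN described by a color refinement run to stability. Corollary 4.3 shows that it does not exist for color refinement on $G^{\square k}$, for any $k\ge2$.

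## 2 Preliminaries

**Notations.** Input graphs are finite, simple and connected, and carry node labels. A graph is unlabeled if all its labels agree. Let $A$ be the adjacency matrix and $L=D-A$ the Laplacian. Write $P_\kappa$ for the projector onto the $\kappa$-eigenspace of $L$, with $P_\kappa=0$ if $\kappa$ is not an eigenvalue. Every entry of $P_0$ is $1/|V|$.

Fix $k\ge2$. On signals $V^k\to\mathbb R$, let $L_i$, $A_i$ and $P^{(i)}_\kappa$ act on the $i$-th coordinate. A *filter* $g:\mathbb R^k\to\mathbb R$ acts by

$$g(\mathbf L)=\sum_{\lambda}g(\lambda_1,\dots,\lambda_k)\,P^{(1)}_{\lambda_1}\cdots P^{(k)}_{\lambda_k}.$$

The *atomic type* of a tuple records the labels of its entries and which entries are equal or adjacent.

**Networks with restricted filters.**

**Definition 2.1.** Let $\mathcal G$ be a family of filters. A *$\mathcal G$-network* takes the indicators of atomic types as input channels. In each layer, every channel is either filtered by a member of $\mathcal G$ or left unchanged, and an MLP is then applied at each tuple. The output is the sum of a channel over all tuples. We say that $\mathcal G$ *distinguishes* two graphs if some $\mathcal G$-network has different outputs on them.

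Allowing all filters gives FSpecGNN of order $k$, here with channelwise filters. We call $\mathcal G$ *lossless* if it distinguishes every pair that FSpecGNN of order $k$ does.

**Signal algebras.** To compare $G$ and $G'$, let $\Omega=V^k\sqcup V'^k$. All operators act separately on the two parts. An *algebra* is a linear space of functions on $\Omega$ that contains $1$ and is closed under pointwise products. Equivalently, it consists of the functions constant on the cells of a partition. It is therefore closed under all pointwise maps.

Let $\mathcal S_{\mathcal G}$ be the smallest algebra that contains the indicators of atomic types and is invariant under $g(\mathbf L)$ for every $g\in\mathcal G$. When all filters are allowed, write $\mathcal S_{\rm full}$.

**Lemma 2.2.**

1. The channels of $\mathcal G$-networks are exactly the elements of $\mathcal S_{\mathcal G}$.
2. $\mathcal S_{\rm full}$ contains each function $\deg(v_i)$. It is the smallest algebra that contains the atomic types and is invariant under every $L_i$. The same holds with $A_i$ in place of $L_i$.

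The proof is in Appendix C. By part 2, the cells of $\mathcal S_{\rm full}$ are the stable colors of *Local $k$-GNN*, which collects one multiset of neighboring colors for each coordinate (Morris et al., 2020).

We also use the folklore test $(k-1)$-FWL, with 1-FWL meaning 1-WL. It is at least as expressive as Local $(k-1)$-GNN. It fails to distinguish two graphs exactly when Duplicator wins the bijective $k$-pebble game on them (Cai et al., 1992; Hella, 1996).

## 3 Expressivity under Restricted Filters

### 3.1 Necessity of the Full Spectrum

**Definition 3.1.** Two frequency tuples $\lambda,\lambda'$ are *resonant* for $\mathcal G$ if $g(\lambda)=g(\lambda')$ for all $g\in\mathcal G$. For a finite set $\Lambda\subset\mathbb R$, let $\operatorname{res}(\mathcal G,\Lambda)$ be the number of resonance classes in $\Lambda^k$.

**Theorem 3.2.** For all $k,N\ge2$ there is an arithmetic progression $\Lambda$ of $N$ positive integers with the following property. Suppose that either

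- $\operatorname{res}(\mathcal G,\Lambda)<(N-1)^k/k!$, or
- $\mathcal G$ is closed under permuting variables and $\operatorname{res}(\mathcal G,\Lambda)<(N-1)^k$.

Then there are two connected unlabeled graphs that FSpecGNN of order $k$ distinguishes and $\mathcal G$ does not. The family $\mathcal G$ fails even if the nodes are labeled by their degrees.

The graphs are built in Appendix D, and the proof is completed in Appendix E. No regularity of the filters is assumed. For large $N$, a lossless family closed under permutations must have $(1-o(1))N^k$ classes on this grid.

For intuition, take $k=2$ and compare

$$\{(0,1),(1,2),(2,0)\}\qquad\text{with}\qquad\{(1,0),(2,1),(0,2)\}.$$

These sets have the same projection on each axis, and they agree as sets of unordered pairs. Up to an affine rescaling, our two graphs carry frequency distributions whose difference is a multiple of the difference of these sets. A bivariate filter detects it. A symmetric filter does not, and the main work is to show that no sequence of layers recovers it indirectly.

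**Corollary 3.3.** For every $k\ge2$, none of the following families is lossless:

1. all filters that are symmetric in their $k$ variables;
2. all filters vanishing where $|\lambda_1-\lambda_2|>b$, for any fixed $b\ge0$;
3. all filters $h(w\cdot\lambda)$, for any fixed $w\in\mathbb R^k$ whose entries are linearly dependent over $\mathbb Q$.

The first family contains every filter of the Kronecker sum or of the Kronecker product of Laplacians. It also bears on the rank-one node-pair filters $\varepsilon\mapsto h(L)\,\varepsilon\,f(L)$ of Wang et al. (2026). With $f$ and $h$ chosen independently these are lossless, since they include $L_1$ and $L_2$. With $f=h$ they are not.

### 3.2 A Dichotomy for Univariate Filters

For $w\in\mathbb R^k$, put $L_w=\sum_iw_iL_i$ and $\mathcal R_w=\{\lambda\mapsto h(w\cdot\lambda)\ :\ h:\mathbb R\to\mathbb R\}$. Abbreviate $\mathcal S_{\mathcal R_w}$ to $\mathcal S_w$. For $w=(1,\dots,1)$, the operator $L_w$ is the Laplacian of $G^{\square k}$.

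**Theorem 3.4.** $\mathcal R_w$ is lossless if and only if $w_1,\dots,w_k$ are linearly independent over $\mathbb Q$.

Necessity is Corollary 3.3(3). Sufficiency, proved in Appendix C, is elementary and follows the use of an irrational coefficient in GIN (Xu et al., 2019).

### 3.3 What Lifting Alone Achieves

**Theorem 3.5.** Let all entries of $w$ be positive.

1. $\mathcal R_w$ is strictly more expressive than FSpecGNN of order $k-1$.
2. $\mathcal R_w$ distinguishes a pair of graphs that $(k-1)$-FWL does not.
3. For $k=3$, $\mathcal R_w$ is strictly more expressive than 2-FWL.

The inclusions are proved in Appendix C by removing frequencies from the bottom of the spectrum, one at a time. Strictness is proved in Appendix E.

**Proposition 3.6.** If $k\ge3$, all entries of $w$ are positive, and both graphs are bipartite, then $\mathcal S_w=\mathcal S_{\rm full}$.

Hence the usual bipartite form of the Cai–Fürer–Immerman construction cannot give our separations for $k\ge3$.

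## 4 Application to Homomorphism Expressivity

Let $\hom(F,G)$ count label-preserving homomorphisms from $F$ to $G$.

**Definition 4.1.** A model *has a homomorphism expressivity* if there is a class $\mathcal F$ of labeled graphs, not necessarily connected, such that the model fails to distinguish $G$ and $G'$ exactly when $\hom(F,G)=\hom(F,G')$ for all $F\in\mathcal F$.

Zhang et al. (2024) also require $\mathcal F$ to be maximal. This does not affect existence.

**Theorem 4.2.** Let all entries of $w$ be positive. Then $\mathcal R_w$ has a homomorphism expressivity if and only if $w_1,\dots,w_k$ are linearly independent over $\mathbb Q$.

The case of equal weights can be stated without eigenvalues. Start from atomic types, iterate

$$\chi^{(t+1)}(\mathbf v)=\mathrm{HASH}\Big(\chi^{(t)}(\mathbf v),\ \{\!\!\{\chi^{(t)}(\mathbf v'):\mathbf v'\text{ is adjacent to }\mathbf v\text{ in }G^{\square k}\}\!\!\}\Big)\tag{1}$$

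until stable, and compare color histograms.

**Corollary 4.3.** For every $k\ge2$, refinement (1) is strictly less expressive than Local $k$-GNN and has no homomorphism expressivity.

Both proofs are in Appendix E. The conjecture of Zhang et al. does not fix a formal class of algorithms. Corollary 4.3 refutes it for every class that contains (1), which differs from Local $k$-GNN only in merging its $k$ multisets into one.

## 5 Related Works

Wang et al. (2026) bound linear FSpecGNNs by Local 2-GNN, and prove a converse under a simple spectrum and a nonvanishing condition. They prove no separation between lifted filter families. Zhang et al. (2023) separate Subgraph GNNs from Local 2-GNN. In our terms this concerns a zero weight, so that one coordinate never propagates. Our separations hold when every coordinate propagates.

Bar-Shalom et al. (2024) build networks on $G\square G$, and Jogl et al. (2023) simulate higher-order GNNs by message passing on transformed graphs. Both retain edge types, which (1) discards. Gai et al. (2025) and Hordan et al. (2026) study the limits of spectral invariants, and Alzaga et al. (2010) bound the spectra of symmetric powers by WL. The proper Jordan schemes of Muzychuk et al. (2022) exhibit a related loss from symmetrizing matrix products. Failures of characterization by homomorphism counts were known for other equivalences, including logics without counting (Atserias et al., 2021) and invertible-map equivalence (Lichter et al., 2024).

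Our construction borrows three ideas. The movable twist is due to Cai et al. (1992). Signed measures with vanishing projections are the switching components of discrete tomography (Hajdu & Tijdeman, 2001). The masking in Appendix D is modeled on randomization of group products (Kilian, 1988) and conditional disclosure of secrets (Gertner et al., 2000).

## 6 Conclusion

Both ingredients of FSpecGNN contribute to its expressivity. Lifting alone comes within one order of the full model. Closing the remaining gap requires filters that resolve a constant fraction of the joint spectrum, and depth cannot replace them.

## References

- Alzaga, A., Iglesias, R., Pignol, R. Spectra of symmetric powers of graphs and the Weisfeiler–Lehman refinements. *J. Combin. Theory B*, 2010.
- Atserias, A., Kolaitis, P., Wu, W.-L. On the expressive power of homomorphism counts. *LICS*, 2021.
- Bar-Shalom, G., Bevilacqua, B., Maron, H. Subgraphormer: unifying subgraph GNNs and graph transformers via graph products. *ICML*, 2024.
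- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Gai, J., Du, Y., Zhang, B., Maron, H., Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- Gertner, Y., Ishai, Y., Kushilevitz, E., Malkin, T. Protecting data privacy in private information retrieval schemes. *JCSS*, 2000.
- Hajdu, L., Tijdeman, R. Algebraic aspects of discrete tomography. *J. Reine Angew. Math.*, 2001.
- Hella, L. Logical hierarchies in PTIME. *Inform. and Comput.*, 1996.
- Hordan, S., Dym, N., Seppelt, T. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- Jogl, F., Thiessen, M., Gärtner, T. Expressivity-preserving GNN simulation. *NeurIPS*, 2023.
- Kilian, J. Founding cryptography on oblivious transfer. *STOC*, 1988.
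- Lichter, M., Pago, B., Seppelt, T. Limitations of game comonads for invertible-map equivalence via homomorphism indistinguishability. *CSL*, 2024.
- Morris, C., Rattan, G., Mutzel, P. Weisfeiler and Leman go sparse. *NeurIPS*, 2020.
- Muzychuk, M., Reichard, S., Klin, M. Jordan schemes. *Israel J. Math.*, 2022.
- Wang, X., Bo, D., Li, L., Xia, K. Full-spectrum graph neural networks: expressive and scalable. *ICML*, 2026. arXiv:2605.05759.
- Wang, X., Zhang, M. How powerful are spectral graph neural networks. *ICML*, 2022.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.
- Zhang, B., Feng, G., Du, Y., He, D., Wang, L. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler–Lehman tests. *ICML*, 2023.
- Zhang, B., Gai, J., Du, Y., Ye, Q., He, D., Wang, L. Beyond Weisfeiler–Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.

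## A Arrangement of the Appendix

- Appendix B states the limitations of the results.
- Appendix C proves the positive results.
- Appendix D constructs and analyzes the separating graphs.
- Appendix E deduces the separations and the results of Section 4.

## B Discussions and Potential Limitations

**Scope.** The results concern worst-case distinguishing power, exact arithmetic and the Laplacian $D-A$. The separating graphs are explicit but very large. We make no claim about accuracy on benchmarks.

**What remains open.** For general families, Theorem 3.2 is only a necessary condition. The criterion is exact for the families $\mathcal R_w$. We also do not know whether Theorem 3.5(3) extends to $(k-1)$-FWL for $k\ge4$.

## C Simulation by Univariate Filters

**Proof of Lemma 2.2.** Every layer preserves $\mathcal S_{\mathcal G}$. Conversely, an MLP realizes any map on a finite set, so networks can carry out the operations that generate $\mathcal S_{\mathcal G}$. This proves part 1.

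On the two finite spectra, every filter agrees with a polynomial. So invariance under all filters is invariance under all $L_i$. For $j\ne i$, applying $P_0^{(j)}$ to $\mathbf 1[v_i\sim v_j]$ and to $\mathbf 1[v_i=v_j]$ gives $\deg(v_i)/|V|$ and $1/|V|$. Hence $\deg(v_i)\in\mathcal S_{\rm full}$. An algebra invariant under $A_i$ also contains $\deg(v_i)=A_i1$. Part 2 now follows from $L_i=\deg(v_i)-A_i$. ∎

**Proof of sufficiency in Theorem 3.4.** Let $C$ be a cell of $\mathcal S_w$. The function $\sum_iw_iL_i\mathbf 1_C$ is constant on cells, and each $L_i\mathbf 1_C$ is integer-valued. By rational independence, each $L_i\mathbf 1_C$ is constant on cells. So $\mathcal S_w$ is invariant under every $L_i$. ∎

For the rest of this section, all weights are positive. Note that $\mathcal S_w$ is invariant under the spectral projectors of $L_w$.

For $i\neq j$ we have $\mathbf 1[v_i=v_j]=\sum_\kappa P_\kappa(v_i,v_j)$. The term with index $\kappa$ has $L_w$-eigenvalue $(w_i+w_j)\kappa$. Therefore

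$$P_\kappa(v_i,v_j)\in\mathcal S_w\quad\text{for all }\kappa.\tag{2}$$

Taking $\kappa=0$ shows that the function equal to the number of nodes on each part of $\Omega$ lies in $\mathcal S_w$.

Let $S_{ij}$ exchange coordinates $i$ and $j$.

**Lemma C.1.** Suppose $f\in\mathcal S_w$ does not depend on $v_j$, and let $i\ne j$. Then $S_{ij}f\in\mathcal S_w$, and $P^{(i)}_\kappa f\in\mathcal S_w$ for all $\kappa$.

*Proof.* Put $H=\sum_{r\ne i,j}w_rL_r$, and decompose $f=\sum_\mu f_\mu$ into eigenfunctions of $H$. We use induction on the number of nonzero terms. Let $\mu$ be the least eigenvalue with $f_\mu\ne0$.

By (2), $F=f\cdot P_\kappa(v_i,v_j)$ lies in $\mathcal S_w$. It satisfies $L_jF=\kappa F$, and its components under $H$ are the functions $f_{\mu'}\cdot P_\kappa(v_i,v_j)$ with $\mu'\ge\mu$. Since $L_w=H+w_iL_i+w_jL_j$ and $w_iL_i\succeq0$, the component of $F$ at $L_w$-eigenvalue $\mu+w_j\kappa$ is

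$$P_0^{(i)}\big(f_\mu\cdot P_\kappa(v_i,v_j)\big)=\frac1{|V|}\,S_{ij}P^{(i)}_\kappa f_\mu .$$

Multiplying by $|V|$ and summing over $\kappa$ gives $S_{ij}f_\mu\in\mathcal S_w$.

This function is an eigenfunction of $H$ and does not depend on $v_i$. The same computation with $i$ and $j$ exchanged gives

$$S_{ij}P^{(j)}_\kappa S_{ij}f_\mu=P^{(i)}_\kappa f_\mu\in\mathcal S_w.$$

Summing over $\kappa$ gives $f_\mu\in\mathcal S_w$. Now apply the induction hypothesis to $f-f_\mu$. ∎

**Proof of the inclusions in Theorem 3.5.** The elements of $\mathcal S_w$ that do not depend on $v_k$ form an algebra containing the atomic types of $(k-1)$-tuples. By Lemma C.1 it is invariant under $L_1,\dots,L_{k-1}$. It thus contains every channel of FSpecGNN of order $k-1$. Multiplying a channel by $\mathbf 1[v_k=v_1]$ and summing recovers its output.

Let $k=3$, and let $\mathcal M$ be the set of pair functions $X$ with $X(v_1,v_2)\in\mathcal S_w$. By Lemma C.1, this set does not depend on the ordered pair of coordinates used. It is also closed under left and right multiplication by each $P_\kappa$. For $X,Y\in\mathcal M$, project

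$$(P_\mu X)(v_1,v_2)\cdot(YP_\kappa)(v_2,v_3)$$

onto the $L_w$-eigenvalue $w_1\mu+w_3\kappa$. The result is $|V|^{-1}(P_\mu XYP_\kappa)(v_1,v_3)$. Summing over $\mu$ and $\kappa$ shows that $XY\in\mathcal M$.

A round of 2-FWL refines a coloring by the matrix products of its color indicators. So $\mathcal M$ contains the indicator of every 2-FWL color. ∎

**Proof of Proposition 3.6.** The distance between $v_i$ and $v_j$ is the least $r$ with $L^r(v_i,v_j)\ne0$. By (2), the function $s=(-1)^{\operatorname{dist}(v_i,v_j)}$ lies in $\mathcal S_w$. In a bipartite graph, moving $v_i$ or $v_j$ along an edge changes its sign. Hence

$$sL_ws-L_w=2(w_iA_i+w_jA_j)$$

preserves $\mathcal S_w$. Using the three pairs among three indices, we find that each $A_i$ preserves $\mathcal S_w$. Lemma 2.2 finishes the proof. ∎

## D Graphs with a Hidden Joint Spectrum

Fix $k,N\ge2$ and a power of two $m$. The input to the construction is a signed measure on $\{0,\dots,N-1\}^k$ of the form

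$$\nu=\sum_{j=1}^m\ \bigotimes_{i=1}^k\big(\mathbf 1_{a_{ij}}-\mathbf 1_{b_{ij}}\big),\tag{3}$$

where $\mathbf 1_a$ is the unit mass at $a$. Zero terms are allowed.

### D.1 Encoding the Measure

Identify $\{1,\dots,m\}$ with an $\mathbb F_2$-vector space $J$. Put $Q=\mathbb F_2^m\times J^k$, with the standard dot product $\langle\cdot,\cdot\rangle$, and let $\tau=((1,\dots,1),0)\in Q$.

Define $z_i:Q\to\{0,\dots,N-1\}$ as follows. Given $(\beta,j_1,\dots,j_k)$, read $j=j_i$. Return $a_{ij}$ if $\beta_j=0$, and $b_{ij}$ otherwise.

For $s\in Q$, let $\rho_s$ be the law of $(z_1(q_1),\dots,z_k(q_k))$ when $(q_1,\dots,q_k)\in Q^k$ is uniform subject to $\sum_iq_i=s$.

**Lemma D.1.** $\rho_0-\rho_\tau=2^{1-k}m^{-k}\,\nu$.

*Proof.* The $k$ indices that are read come from different $J$-components. Under both laws they are independent, uniform, and independent of the $\mathbb F_2^m$-components.

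If the indices are not all equal, at most $k-1$ bits are read from each parity constraint. The bits read are then uniform under both laws.

If all indices equal $j$, which has probability $m^{-k}$, the bits are uniform with even parity under one law and with odd parity under the other. The difference of the conditional laws is $2^{1-k}$ times the $j$-th term of (3). ∎

### D.2 The Two Graphs

**Slices.** Let $Y=Q^k\times Q\times\mathbb F_2$, with elements $y=(p,e,x)$. For $\mathbf y=(y_1,\dots,y_k)\in Y^k$, define

$$q(\mathbf y)=\sum_jp_j\in Q^k,\qquad \sigma(\mathbf y)=\sum_iq_i(\mathbf y)\in Q,\qquad u(\mathbf y)=\sum_i\big(x_i+\langle e_i,q_i(\mathbf y)\rangle\big)\in\mathbb F_2 .$$

Here $q_i(\mathbf y)$ is the $i$-th component of $q(\mathbf y)$. Put $W_s=\{\mathbf y:\sigma(\mathbf y)=s,\ u(\mathbf y)=0\}$. We repeatedly use the following immediate fact.

> **(U)** If one entry of $\mathbf y$ is uniform in $Y$ and the others are fixed, then $(q(\mathbf y),u(\mathbf y))$ is uniform on $Q^k\times\mathbb F_2$.

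**Arms.** Put $\ell=k+2$ and $B=(Q\times\mathbb F_2)^\ell$. For $\xi\in Q^\ell$, define a character of $B$ by

$$\chi_\xi\big((e^t,x^t)_{t\le\ell}\big)=(-1)^{\sum_t(x^t+\langle e^t,\xi^t\rangle)}.$$

With $c=(N+k)|Q|^\ell$, set

$$\omega_i=c+i+\sum_{\xi\in Q^\ell}\Big(z_i\big(\textstyle\sum_t\xi^t\big)+i\Big)\chi_\xi\qquad(1\le i\le k).$$

This function on $B$ takes integer values between $1$ and $2c+k$. Fix an $\mathbb F_2$-space $M$ with $|M|>2c+k$, and order its nonzero elements.

The *arm* $X_i$ is a copy of $Y^\ell\times M$. We call the $\ell$ components in $Y$ the *slices* of a node. Two nodes of $X_i$ are adjacent when both of the following hold:

- their $p$-coordinates agree in every slice;
- their $M$-coordinates differ by one of the first $\omega_i(b)$ nonzero elements of $M$, where $b\in B$ is the difference of their $(e,x)$-coordinates.

There are no edges between different arms.

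Consider a function on $X_i$ that is a function of the $p$-coordinates times a character $\chi$ of $B$. Adjacency within the arm multiplies it by

$$\sum_{b\in B}\omega_i(b)\chi(b)=\begin{cases}|B|(c+i)&\chi\text{ trivial},\\ |B|\big(z_i(\sum_t\xi^t)+i\big)&\chi=\chi_\xi,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**Hubs.** For $t\le\ell$ and $\mathbf y\in Y^k$, add a *hub* $(t,\mathbf y)$. For every $i$, join it to all nodes of $X_i$ whose $t$-th slice is $y_i$. Call the resulting graph $\widehat G$.

A sequence $(\tau_1,\dots,\tau_\ell)\in Q^\ell$ selects the subgraph induced on the arms and on the hubs $(t,\mathbf y)$ with $\mathbf y\in W_{\tau_t}$. Let $G$ be selected by $(0,\dots,0)$, and let $G'$ be selected by $(\tau,0,\dots,0)$. Give the nodes of $X_i$ the label $i$ and the hubs the label $0$.

**Basic properties.** By (U), $G$ and $G'$ have the same number of nodes. Again by (U), every arm node is adjacent to

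$$d_0=\frac{\ell\,|Y|^{k-1}}{2|Q|}$$

hubs. So nodes of $X_i$ have degree $d_0+|B|(c+i)$, and hubs have degree $k|Y|^{\ell-1}|M|$. Take $M$ large enough that these $k+1$ degrees are distinct. Then labels and degrees determine each other.

Two nodes of an arm that agree in some slice have a common hub neighbor, and every hub has neighbors in every arm. Hence both graphs are connected.

**Blow-ups.** For positive integers $\mathbf n=(n_1,\dots,n_k)$, form $G[\mathbf n]$ by replacing each node of $X_i$ with $n_i$ copies. Copies inherit labels and coordinates, and two nodes are adjacent exactly when their originals are. Define $G'[\mathbf n]$ likewise. The graphs $G$ and $G'$ are the case $\mathbf n=(1,\dots,1)$.

### D.3 Reading the Hidden Frequencies

A $k$-tuple is *spread* if it has one entry in each arm. Its *arrangement* is the permutation $\pi$ with $v_r\in X_{\pi(r)}$. Let $\mathbf y^t\in Y^k$ list the $t$-th slices of its entries, indexed by arm. Put

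$$\delta_t=\sigma(\mathbf y^t)+\tau_t,\qquad u_t=u(\mathbf y^t),\qquad \bar q=\sum_tq(\mathbf y^t),$$

where $\tau_t$ belongs to the graph containing the tuple. The tuple is *tight* if every $\delta_t$ is zero. Its *frequency* $\lambda=\lambda(\mathbf v)$ is given by

$$\lambda_r=d_0+n_i|B|\big(c-z_i(\bar q_i)\big),\qquad i=\pi(r).\tag{5}$$

Let $f=(-1)^{\sum_tu_t}$ on tight tuples, and $f=0$ elsewhere.

**Lemma D.2.** Let $\psi$ depend only on the graph, the arrangement and the $p$-coordinates. Then $g(\mathbf L)(\psi f)=g(\lambda)\,\psi f$ pointwise, for every filter $g$.

*Proof.* By linearity, assume that $\psi$ selects one graph, one arrangement and one value of all $p$-coordinates. Then $\lambda$ is constant on the support of $\psi f$.

Fix all entries except $v_r$, and let $i=\pi(r)$. As a function of $v_r$, the signal $\psi f$ is supported on $X_i$. There it is a function of the $p$-coordinates times $\chi_\xi$, where $\xi^t=q_i(\mathbf y^t)$.

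Its sum over the neighbors of a hub $(t,\mathbf y)$ vanishes, because flipping $x^{t'}$ for some $t'\ne t$ reverses its sign. By (4), it is an eigenfunction of $L$ with eigenvalue

$$d_0+n_i|B|(c+i)-n_i|B|\big(z_i(\bar q_i)+i\big)=\lambda_r .$$

So $\psi f$ is a joint eigenfunction of $L_1,\dots,L_k$ with eigenvalue tuple $\lambda$. ∎

**Proposition D.3.** Suppose $\mathcal G\supseteq\mathcal R_w$ for some $w$ with positive entries, and suppose some $g\in\mathcal G$ satisfies

$$\sum_z\nu(z)\,g\Big(\big(d_0+n_i|B|(c-z_i)\big)_{i\le k}\Big)\ne0 .$$

Then $\mathcal G$ distinguishes the labeled graphs $G[\mathbf n]$ and $G'[\mathbf n]$.

*Proof.* Let $E\subset\Omega$ be the set of spread tuples with the identity arrangement. The labels show that $\mathbf 1_E\in\mathcal S_w$. We first prove that $f_0=\mathbf 1_Ef$ lies in $\mathcal S_w$.

For $\mathbf v\in E$, let $\operatorname{cn}(\mathbf v)$ be the number of common neighbors of its entries. These are all hubs, and $\operatorname{cn}(\mathbf v)$ is the number of $t$ with $\delta_t=0$ and $u_t=0$.

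Apply $L_w^k$ to the indicator of constant tuples and evaluate at $\mathbf v\in E$. For $k=2$ the value is $(w_1+w_2)^2\operatorname{cn}(\mathbf v)$. For $k\ge3$, a monomial $\prod_rL_r^{a_r}$ contributes $\sum_{v\in V}\prod_rL^{a_r}(v_r,v)$. Different arms are at distance at least two. So if some $a_r$ is zero, a nonzero contribution requires $\sum_ra_r\ge2(k-1)>k$. Only $L_1\cdots L_k$ remains, and the value is $(-1)^kk!\,w_1\cdots w_k\operatorname{cn}(\mathbf v)$.

Thus $\mathcal S_w$ contains $\mathbf 1_E\operatorname{cn}$, and hence the indicator of $T=\{\mathbf v\in E:\operatorname{cn}(\mathbf v)=\ell\}$.

A tuple of $E\setminus T$ is tight exactly when it is adjacent to $T$ in the Cartesian power. Indeed, edges within an arm preserve every $\delta_t$. Conversely, since $\omega_1\ge1$, a single edge within $X_1$ can change the $u_t$ arbitrarily. Because the weights are positive, these tuples form the support of $L_w\mathbf 1_T$ in $E\setminus T$. On tight tuples, $f=(-1)^{\ell-\operatorname{cn}}$. So $f_0\in\mathcal S_w$.

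By Lemma D.2, the channel $f_0\cdot g(\mathbf L)f_0$ equals $g(\lambda)$ on the tight tuples of $E$ and vanishes elsewhere. By (U), the two graphs have equally many such tuples, and among them $\bar q$ is uniform subject to $\sum_i\bar q_i=\sum_t\tau_t$. Therefore $(z_i(\bar q_i))_i$ has law $\rho_0$ in one graph and $\rho_\tau$ in the other. By Lemma D.1, the two sums differ. ∎

### D.4 Symmetries

From now on, $\mathbf n=(1,\dots,1)$.

Choose $\alpha_j\in Q^k$, $\beta_j\in Q$ and $\epsilon_j\in\mathbb F_2$ for $j\le k$, and choose $\eta\in Q$. Call $\theta=\sum_j\alpha_j\in Q^k$ the *shift*. The associated *gauge* is the tuple $\gamma=(\gamma_1,\dots,\gamma_k)$ of permutations of $Y$ given by

$$\gamma_j(p,e,x)=\Big(p+\alpha_j,\ \ e+\beta_j,\ \ x+\epsilon_j+\langle e,\theta_j\rangle+\sum_i\langle\beta_i+\eta,\,p(i)\rangle\Big),$$

where $p(i)$ is the $i$-th component of $p$. A composition of gauges is a gauge, and the parameters $\alpha,\beta,\eta$ add. So gauges form a group, which acts entrywise on $Y^k$. Substitution gives $q(\gamma\mathbf y)=q(\mathbf y)+\theta$ and

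$$\sigma(\gamma\mathbf y)=\sigma(\mathbf y)+\sum_i\theta_i,\qquad u(\gamma\mathbf y)=u(\mathbf y)+\langle\eta,\sigma(\mathbf y)\rangle+\sum_j\big(\epsilon_j+\langle\beta_j,\theta_j\rangle\big).\tag{6}$$

In particular, gauges permute the level sets of $(\sigma,u)$.

**Lemma D.4.** Let $\mathbf y,\mathbf y'\in Y^k$.

1. Suppose $\sigma(\mathbf y)+s=\sigma(\mathbf y')+s'=\delta$, and either $\delta\ne0$ or $u(\mathbf y)=u(\mathbf y')$. Then some gauge maps $\mathbf y$ to $\mathbf y'$ and $W_s$ onto $W_{s'}$.
2. For every $j$ and every $\theta\in Q^k$, some gauge with shift $\theta$ maps $y_i$ to $y'_i$ for all $i\ne j$.

*Proof.* For any $\eta$, we can choose $\alpha$ and $\beta$, and then $\epsilon$, so that $\gamma\mathbf y=\mathbf y'$. By (6), the image of $W_s$ is the level set with $\sigma=s'$ and $u=u(\mathbf y)+u(\mathbf y')+\langle\eta,\delta\rangle$. Under the hypothesis of part 1, some $\eta$ makes the latter value zero.

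For part 2, choose $\alpha_i$ and $\beta_i$ for $i\ne j$ as required. Then choose $\alpha_j$ to produce the shift $\theta$, and choose the $\epsilon_i$ last. ∎

Let $\Gamma$ consist of the sequences of gauges $(\gamma^1,\dots,\gamma^\ell)$ whose shifts sum to zero, together with one translation of $M$ for each arm. It acts on the $t$-th slice of $X_i$ by $\gamma^t_i$, and on hubs by $(t,\mathbf y)\mapsto(t,\gamma^t\mathbf y)$.

These maps are label-preserving automorphisms of $\widehat G$. Edges at hubs are clearly preserved. For two nodes of $X_i$ with equal $p$-coordinates, the difference $(e^t,x^t)_t$ becomes $(e^t,x^t+\langle e^t,\theta^t_i\rangle)_t$. This substitution replaces each $\chi_\xi$ by $\chi_{\xi'}$, where $\xi'^t=\xi^t+\theta_i^t$. Since $\sum_t\theta^t_i=0$, it preserves $\omega_i$.

A *block* of $G$ or $G'$ is an arm, or the set of its hubs with a given index $t$.

**Lemma D.5.** Let $\mathbf v$ and $\mathbf v'$ be tuples of length at most $k$, each taken from $G$ or from $G'$. Suppose that they lie in the same $\Gamma$-orbit and miss some arm. Then, for each block, some element of $\Gamma$ maps $\mathbf v$ to $\mathbf v'$ and maps that block of the graph of $\mathbf v$ onto the corresponding block of the graph of $\mathbf v'$.

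*Proof.* Take $\gamma\in\Gamma$ with $\gamma\mathbf v=\mathbf v'$. It preserves every arm. If $\mathbf v$ contains a hub with index $t$, then $\gamma$ also works for that hub block, because $\gamma^t$ permutes the level sets of $(\sigma,u)$.

Suppose that $\mathbf v$ has no hub with index $t$. Since $\ell=k+2$, it also has none with some index $t'\ne t$. Let $X_j$ be a missed arm.

Consider gauges whose only nonzero parameters are $\epsilon_j$ and the $j$-th component of $\alpha_j$. They have $\gamma_i=\mathrm{id}$ for $i\ne j$, and by (6) they translate $(\sigma,u)$ by an arbitrary amount. Applying one such gauge in both slices $t$ and $t'$ gives an element of $\Gamma$ that fixes $\mathbf v'$. Composing $\gamma$ with a suitable one corrects the image of the hub block $t$. ∎

**Corollary D.6.** $(k-1)$-FWL does not distinguish $G$ and $G'$.

*Proof.* In the bijective $k$-pebble game, Duplicator keeps the pebbled tuples in one $\Gamma$-orbit. After a pebble is lifted, the remaining ones miss an arm. Duplicator then defines her bijection block by block using Lemma D.5. Tuples in one orbit have the same atomic type, since $G$ and $G'$ are induced subgraphs of $\widehat G$. ∎

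### D.5 Indistinguishability

Write $\Phi(z)=d_0+|B|(c-z)$ and $\Lambda=\Phi(\{0,\dots,N-1\})$. This progression depends only on $k$, $N$ and $m$.

Call $\nu$ *invisible* to $\mathcal G$ if, for every permutation $\pi$ and every resonance class $C\subseteq\Lambda^k$,

$$\sum\big\{\nu(z)\ :\ \big(\Phi(z_{\pi(1)}),\dots,\Phi(z_{\pi(k)})\big)\in C\big\}=0.\tag{7}$$

**Proposition D.7.** If $\nu$ is invisible to $\mathcal G$, then $\mathcal G$ does not distinguish the labeled graphs $G$ and $G'$.

*Proof.* We construct an algebra that contains $\mathcal S_{\mathcal G}$ and whose elements have equal sums on the two graphs.

**The partition.** Partition $\Omega$ as follows, regardless of the graph a tuple comes from.

- Two non-spread tuples share a cell if they lie in the same $\Gamma$-orbit.
- The cell of a spread tuple records $\pi$, all $\delta_t$, and those $u_t$ for which $\delta_t=0$. If the tuple is tight, it also records the resonance class $[\lambda]$.

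Let $\mathcal S$ be the corresponding algebra. It contains the atomic types and the degrees.

Expand functions on spread cells in characters of the recorded bits $u_t$. This gives $\mathcal S=\mathcal S_0+\mathcal D$. Here $\mathcal D$ consists of the functions $\psi(\pi,[\lambda])f$, and $\mathcal S_0$ is spanned by functions of two kinds:

- **(a)** indicators of non-spread cells;
- **(b)** functions $\psi\cdot(-1)^{\sum_{t\in I}u_t}$ supported on spread tuples, with $I\subsetneq\{1,\dots,\ell\}$. The factor $\psi$ depends only on $\pi$, the $\delta_t$ and, for tight tuples, $[\lambda]$. It vanishes unless $\delta_t=0$ for all $t\in I$.

For a fixed graph, arrangement and $p$-coordinates, the bits $u_t$ are independent and uniform. Hence $\mathcal S_0$ is orthogonal to every function $\psi f$ of Lemma D.2, and $\mathcal S_0=\mathcal S\cap\mathcal D^\perp$.

**Claim: $A_r\mathcal S_0\subseteq\mathcal S$ for every $r$.** Let $\phi$ be of kind (a) or (b). We show that

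$$(A_r\phi)(\mathbf v)=\sum_{v\sim v_r}\phi(\mathbf v[r/v])$$

depends only on the cell of $\mathbf v$. Here $\mathbf v[r/v]$ is $\mathbf v$ with its $r$-th entry replaced by $v$.

*Case 1: $\phi$ is of kind (a) and $\mathbf v$ is not spread.* The tuple misses an arm. If $\mathbf v'$ lies in the same cell, Lemma D.5 matches the neighbors of $v_r$ with those of $v'_r$, block by block. Matched neighbors give tuples in the same orbit.

*Case 2: $\phi$ is of kind (a) and $\mathbf v$ is spread.* Only hub neighbors contribute. Let $\mathbf v'$ lie in the same cell, with slices $\mathbf y'^t$, in the graph selected by $(\tau'_t)_t$. Put $j=\pi(r)$ and fix $t$.

By Lemma D.4(1), choose $\gamma^t$ mapping $\mathbf y^t$ to $\mathbf y'^t$ and $W_{\tau_t}$ onto $W_{\tau'_t}$. In the other slices, use Lemma D.4(2) to match the entries in all arms except $X_j$, with shifts chosen so that the total shift is zero. Match the $M$-coordinates by translations.

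The resulting element of $\Gamma$ maps every entry of $\mathbf v$ other than $v_r$ to the corresponding entry of $\mathbf v'$. It maps the hubs of index $t$ adjacent to $v_r$ onto those adjacent to $v'_r$. So the contributions of index $t$ agree.

*Case 3: $\phi$ is of kind (b) and $\mathbf v$ is not spread.* The sum vanishes unless $v_r$ is a hub $(t,\mathbf y)$ and the other entries occupy all arms but one, say $X_j$. In that case, let $v$ be a uniform neighbor of $v_r$ in $X_j$. There are always $|Y|^{\ell-1}|M|$ such neighbors. It therefore suffices to show that the law of the cell of $\mathbf v[r/v]$ depends only on the orbit of $\mathbf v$.

The slice $\mathbf y^t$ of $\mathbf v[r/v]$ does not depend on $v$. Since $\mathbf y\in W_{\tau_t}$, we have

$$\delta_t=\sigma(\mathbf y^t)+\sigma(\mathbf y),\qquad u_t=u(\mathbf y^t)+u(\mathbf y).$$

By (6), the first quantity is invariant under $\Gamma$. So is the second when $\delta_t=0$.

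The other slices of $v$ are independent and uniform. By (U), the pairs $(\delta_{t'},u_{t'})$ for $t'\ne t$ are independent and uniform. Condition on values of these pairs that make the tuple tight. By (U) again, $\bar q$ is then uniform subject to $\sum_i\bar q_i=\tau_1+\dots+\tau_\ell$. So $(z_i(\bar q_i))_i$ has law $\rho_0$ in $G$ and law $\rho_\tau$ in $G'$. By Lemma D.1 and (7), both give the same law of $[\lambda]$.

*Case 4: $\phi$ is of kind (b) and $\mathbf v$ is spread.* Only edges within the arm contribute, and they preserve $\psi$. For fixed $p$-coordinates, $\phi$ is a multiple of a character of $B$ as a function of $v_r$. If $I=\emptyset$, this character is trivial, and by (4) the sum is $|B|(c+\pi(r))\,\phi(\mathbf v)$. Otherwise the character involves some but not all of the $x^t$, and by (4) the sum is zero.

This proves the claim.

**Invariance under $\mathcal G$.** Let $\phi\in\mathcal S_0$. Since $\mathcal S$ contains the degrees, the claim gives $L_r\phi\in\mathcal S$. For $\psi f\in\mathcal D$, Lemma D.2 gives

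$$\langle L_r\phi,\psi f\rangle=\langle\phi,\lambda_r\psi f\rangle=0.$$

So $\mathcal S_0$ is invariant under every $L_r$, and hence under every filter.

For $g\in\mathcal G$, the value $g(\lambda)$ depends only on $[\lambda]$. By Lemma D.2, $g(\mathbf L)$ preserves $\mathcal D$. It follows that $\mathcal S_{\mathcal G}\subseteq\mathcal S$.

**Equality of outputs.** Elements of $\mathcal D$ sum to zero on each graph. For $\phi\in\mathcal S_0$, the function $P_0^{(1)}\cdots P_0^{(k)}\phi$ lies in $\mathcal S_0$. On each graph it is constant and equal to the mean of $\phi$ on that graph.

The cell of a constant tuple at an arm node meets both graphs, so the two means agree. The graphs have equally many nodes, so the two sums agree. ∎

## E Separations and Homomorphism Expressivity

**Proof of Theorem 3.2.** Consider the signed measures

$$\nu=\sum_{a\in\{1,\dots,N-1\}^k}\nu_a\bigotimes_{i=1}^k(\mathbf 1_{a_i}-\mathbf 1_0).$$

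Since $\nu(a)=\nu_a$, they form a space of dimension $(N-1)^k$.

For each partition of $\{0,\dots,N-1\}^k$, require that $\nu$ sum to zero on every image of every class under a permutation of coordinates. This is a homogeneous linear system with integer coefficients. Whenever it has a nonzero solution, fix a nonzero integer solution.

Each fixed solution has the form (3): repeat terms, and absorb negative signs by exchanging the two points of one factor. There are finitely many partitions. After padding with zero terms, one power of two $m$ therefore serves for all the fixed solutions. Let $\Lambda$ be the progression of Section D.5 for this $m$. It depends only on $k$ and $N$.

Given $\mathcal G$, pull its resonance classes back along $\Phi$. The resulting system is (7). It has at most $k!\operatorname{res}(\mathcal G,\Lambda)$ equations. If $\mathcal G$ is closed under permuting variables, coordinate permutations map classes to classes, and there are at most $\operatorname{res}(\mathcal G,\Lambda)$ distinct equations. Under either hypothesis, one of our fixed nonzero measures $\nu$ is invisible to $\mathcal G$.

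Build $G$ and $G'$ from $\nu$. By Proposition D.7, $\mathcal G$ does not distinguish them with their labels, which are equivalent to their degrees. Removing labels can only shrink $\mathcal S_{\mathcal G}$.

Since $\nu\ne0$, Proposition D.3 shows that FSpecGNN distinguishes the labeled graphs. By Lemma 2.2 it computes degrees, so it also distinguishes the unlabeled graphs. ∎

**Proof of Corollary 3.3.** We count resonance classes on $\Lambda^k$.

The symmetric family is closed under permuting variables and has $\binom{N+k-1}{k}=(1/k!+o(1))N^k$ classes.

The second family has at most $1+(2b+1)N^{k-1}$ classes.

For the third, choose a nonzero $a\in\mathbb Z^k$ with $w\cdot a=0$. Grid points with indices $z$ and $z+a$ are resonant. So every class contains a point for which $z+a$ lies outside $\{0,\dots,N-1\}^k$. There are at most $\|a\|_1N^{k-1}$ such points.

In each case, Theorem 3.2 applies for large $N$. ∎

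**Proof of strictness in Theorem 3.5.** Take $N=2$, $m=1$ and $\nu=\bigotimes_i(\mathbf 1_0-\mathbf 1_1)$. Since the weights are positive, $z=0$ is the only point of $\{0,1\}^k$ with $w\cdot z=0$. So some filter in $\mathcal R_w$ selects exactly the frequency tuple belonging to $z=0$. As $\nu(0)=1$, Proposition D.3 shows that $\mathcal R_w$ distinguishes $G$ and $G'$.

By Corollary D.6, $(k-1)$-FWL does not distinguish them. Neither does FSpecGNN of order $k-1$, which is bounded by Local $(k-1)$-GNN. Together with Appendix C, this proves all three parts. ∎

**Proof of Theorem 4.2.** Suppose first that the weights are dependent over $\mathbb Q$. The proofs above give a nonzero $\nu$ and labeled graphs $G,G'$ that $\mathcal R_w$ does not distinguish.

Assume that $\mathcal F$ is a homomorphism expressivity of $\mathcal R_w$. Then $\hom(F,G)=\hom(F,G')$ for all $F\in\mathcal F$. If $F$ has $m_i$ nodes with label $i$, then

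$$\hom(F,G[\mathbf n])=\hom(F,G)\prod_{i=1}^kn_i^{m_i},$$

and the same identity holds for $G'$. So $\mathcal R_w$ does not distinguish $G[\mathbf n]$ and $G'[\mathbf n]$, for any $\mathbf n$.

Choose $\mathbf n$ so that $w_in_i>N\sum_{j<i}w_jn_j$ for every $i$. Then $z\mapsto\sum_iw_in_iz_i$ is injective on $\{0,\dots,N-1\}^k$. By (5), some filter in $\mathcal R_w$ selects a single point of the support of $\nu$. By Proposition D.3, $\mathcal R_w$ distinguishes $G[\mathbf n]$ and $G'[\mathbf n]$. This is a contradiction.

Suppose now that the weights are independent, so that $\mathcal S_w=\mathcal S_{\rm full}$. We use the standard argument with rooted graphs (Dvořák, 2010; Zhang et al., 2024). Start with all labeled graphs that have $k$ roots, possibly coinciding, and no other nodes. Close this class under two operations:

- gluing two graphs along their roots, discarding results with loops or conflicting labels;
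- attaching a new node of any label to the $i$-th root and making it the new $i$-th root.

The rooted homomorphism counts of the starting graphs span the same space as the indicators of atomic types. Gluing multiplies counts pointwise, and discarded results correspond to the zero function. The second operation applies $A_i$ and then multiplies by a label indicator.

By Lemma 2.2, the counts of the resulting class span $\mathcal S_{\rm full}$. Summing a count over all tuples forgets the roots. So the underlying labeled graphs form a homomorphism expressivity. ∎

**Proof of Corollary 4.3.** The stable colors of (1) define the smallest algebra that contains the atomic types and is invariant under $\sum_iA_i$. It is contained in $\mathcal S_{\rm full}$, so (1) is at most as expressive as Local $k$-GNN.

If labels determine degrees in the same way in both graphs, this algebra equals $\mathcal S_{(1,\dots,1)}$, because $\sum_iL_i=\sum_i\deg(v_i)-\sum_iA_i$. This holds for the pair $G,G'$ and for each pair $G[\mathbf n],G'[\mathbf n]$. The separation of Corollary 3.3(3) and the contradiction in the proof of Theorem 4.2 therefore apply to (1) unchanged. ∎
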